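# Optimal minorization for the Bayesian lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the three-block Gibbs sampler of Park and Casella for the Bayesian lasso, with $n$ observations, $p$ variables and an Inverse-Gamma$(\alpha,\xi)$ prior on the variance. Khare and Hobert proved that it is geometrically ergodic by means of a drift condition and a minorization condition. We determine how far the minorization condition can be improved. Let $\kappa_m$ be the best regeneration rate over all $m$-step minorization conditions, and let $N=n+2\alpha$. If $p\to\infty$, $N=p^{o(1)}$ and $m=(t+o(1))\log p/\log(1/r)$, then $\log(e/\kappa_m)=p^{\max(1-t,0)+o(1)}$. If $p\ge\max(N,2)$, then $\kappa_1=\rho^p\,p^{O(N)}$. Here $r$ and $\rho$ are universal constants defined by one-dimensional problems, and both statements are uniform over the design, the response and the penalty. For all $n$ and $p$ we also prove that $\kappa_1\le 1.22^{-(p-\operatorname{rank}X)}$. Hence, when $p-n$ is large, no drift function makes the one-step argument of Khare and Hobert give a practical convergence bound.

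**MSC 2020 subject classifications:** Primary 60J05; secondary 62F15, 65C05.

**Keywords and phrases:** Bayesian lasso, minorization condition, regeneration, small set.

## 1. Introduction

Let $y\in\mathbb R^n$ be a response vector and let $X$ be an $n\times p$ design matrix with columns $x_1,\dots,x_p$. The Bayesian lasso of Park and Casella [12] is the model

$$y\mid\beta,\sigma^2\sim \mathcal N_n(X\beta,\sigma^2I),\qquad \beta\mid\sigma^2,\tau\sim\mathcal N_p(0,\sigma^2D_\tau),\qquad D_\tau=\operatorname{diag}(\tau_1^2,\dots,\tau_p^2),$$

with independent priors $\tau_j^2\sim\text{Exponential}(\lambda^2/2)$ and $\sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi)$. We allow any $\lambda>0$ and $\alpha,\xi\ge0$. We assume throughout that $y\neq0$ or $\xi>0$, so that the posterior $\Pi$ is proper. Put $N=n+2\alpha$.

**One iteration of the Bayesian lasso Gibbs sampler**

1. Update $\sigma^2$ from its conditional distribution given $(\beta,\tau,y)$.
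2. Update $\tau$ from its conditional distribution given $(\beta,\sigma^2,y)$.
3. Update $\beta$ from its conditional distribution given $(\tau,\sigma^2,y)$.

Let $K$ be the Markov transition function of this chain. An *$m$-step minorization condition* consists of a measurable function $h\ge0$ and a probability measure $\nu$ such that

$$K^m(x,\cdot)\ge h(x)\nu(\cdot)\quad\text{for every state }x. \tag{1.1}$$

Such conditions have two uses. They split the chain, observed every $m$ steps, into tours of mean length $1/E_\Pi h$. This is the basis of regenerative standard errors [7, 11]. Together with a drift condition, they also give convergence bounds. Khare and Hobert [8] proved geometric ergodicity for $n\ge3$ in this way, with $m=1$. Both uses are limited by the *optimal regeneration rate*

$$\kappa_m=\sup\{E_\Pi h:\ (1.1)\text{ holds for some }\nu\}.$$

Replacing $\nu$ by $\nu K$ shows that $\kappa_m$ is nondecreasing in $m$.

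Two constants describe $\kappa_m$ in high dimension. Consider the density

$$f(\theta,\tau)=\frac1{\sqrt{2\pi}}\exp\Big(-\frac{\theta^2}{2\tau^2}-\frac{\tau^2}2\Big),\qquad\theta\in\mathbb R,\ \tau>0,$$

which is the prior of one standardized coefficient and its scale. For a finite measure $F$ on a product of two spaces, let

$$R(F)=\sup\{c:\ c\,\mu\otimes\nu\le F\text{ for some probability measures }\mu,\nu\},$$

and put $\rho=R(f)$. Let $Q$ be the scalar chain $\tau\to\theta\to\tau'$ that alternates between the conditionals of $f$, and let $r$ be its second largest eigenvalue. We will see that

$$0.42<\rho<0.77,\qquad 4/\pi-1\le r\le 1/2. \tag{1.2}$$

Our main result locates the number of steps at which regeneration ceases to be exponentially rare in a power of $p$.

**Proposition 1.** *Consider any sequence of models with $p\to\infty$ and $N=p^{o(1)}$, and with arbitrary $X,y,\lambda,\xi$. Suppose that $m=m(p)\geq1$ satisfies $m\log(1/r)/\log p\to t\in[0,\infty)$. Then*
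$$\log(e/\kappa_m)=p^{\max(1-t,\,0)+o(1)}.$$

For one step we obtain the exact exponential rate whenever $N\log p=o(p)$.

**Proposition 2.** *There is a universal constant $C$ such that, for $p\ge\max(N,2)$ and arbitrary $X,y,\lambda,\xi$,*
$$p^{-CN}\rho^p\le\kappa_1\le p^{CN}\rho^p .$$

The third result places no restriction on $n$, $p$ or $\alpha$.

**Proposition 3.** *Let $c_*=1-\sqrt{2/\pi}=0.2021\ldots$. Then $\kappa_1\le\exp\{-c_*(p-\operatorname{rank}X)\}$.*

These results limit the method of [8], which rests on Theorem 12 of Rosenthal [16]. That theorem requires a function $V\ge 0$ with $KV\le\gamma V+b$ and $\gamma<1$. It also requires a minorization with a constant $\epsilon$ on $\{V\le d\}$, where $d>2b/(1-\gamma)$. Since $E_\Pi V\le b/(1-\gamma)$, this set has posterior probability at least $1/2$. Thus $\epsilon\le2\kappa_1$ for every choice of $V$. The resulting total variation bound after $k$ iterations is at least $(1-\epsilon)^k\ge1-2k\kappa_1$.

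For example, if $n=40$ and $p=700$, as in the spectroscopy data of [15], the bound exceeds $1/2$ for the first $10^{57}$ iterations. In the setting of Proposition 1, applying the theorem to $K^m$ with $t<1$ still requires at least $\exp(p^{1-t-o(1)})$ iterations.

The closest earlier work is the following.

- Rajaratnam and Sparks [14] showed that the particular rate bound of [8] tends to one exponentially fast. Their result does not address other drift functions or minorizations.
- Qin and Hobert [13] developed general limits on single-step drift and minorization, and applied them to examples including Gaussian autoregressions and a Langevin algorithm. They note that multi-step conditions can avoid these limits but are usually intractable for practical chains.
- Chen and Botev [3] constructed regenerations for the Bayesian lasso with $\sigma$ fixed, and tuned their rate numerically within a parametric family.

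Polynomial mixing bounds for two-block Bayesian lasso samplers have been obtained by other methods [4, 10]. We know of no earlier determination of the optimal one-step or multi-step minorization for the Bayesian lasso.

Section 2 collects the properties of the chain that we need. Propositions 2 and 3 are proved in Section 3, and Proposition 1 in Section 4. Three auxiliary lemmas are proved in the appendix.

## 2. The Bayesian lasso Markov chain

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants whose values may change. When $p\ge\max(N,2)$, the notation $A\lesssim A'$ means $A\le p^{CN}A'$.

The marginals of $f$ are $f_1(\theta)=e^{-|\theta|}/2$ and $f_2(\tau)=\tau e^{-\tau^2/2}$, and
$$f(\tau\mid\theta)=\sqrt{2/\pi}\,\exp\{|\theta|-\theta^2/(2\tau^2)-\tau^2/2\}.$$
For vector arguments these symbols denote products over coordinates. The law with density $f_2$, in any dimension, is denoted by $\Pi_0$. Note that
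$$f(\tau\mid a'\theta)\le e^{(a'-a)\|\theta\|_1}f(\tau\mid a\theta)\qquad(0<a\le a'). \tag{2.1}$$

By rescaling $X$, $\beta$ and $\tau$ we may take $\lambda=1$. Define
$$W(\beta,\tau)=|y-X\beta|^2+\beta^TD_\tau^{-1}\beta+2\xi,\qquad S(\tau)=\min_\beta W(\beta,\tau)=y^T(I+XD_\tau X^T)^{-1}y+2\xi.$$
By rescaling $y,\beta,\sigma$ and $\sqrt\xi$ we may also take $S(1,\dots,1)=1$. Then
$$y=X\beta_*+e_*,\qquad |\beta_*|^2+|e_*|^2+2\xi=1 \tag{2.2}$$
for some $\beta_*,e_*$. Neither rescaling changes $\kappa_m$.

As in [12], put $s=1/\sigma$ and $\theta=s\beta$. The posterior density of $(\theta,\tau,s)$ is
$$F_s(\theta,\tau)=Z^{-1}s^{N-1}L_s(\theta)f(\theta,\tau),\qquad L_s(\theta)=\exp\{-|sy-X\theta|^2/2-\xi s^2\},$$
where $Z$ is the normalizing constant. We write $\pi$ for posterior marginal and conditional densities. Integrating out $\theta$ gives
$$\pi(s,\tau)=Z^{-1}s^{N-1}e^{-s^2S(\tau)/2}\det(I+XD_\tau X^T)^{-1/2}f_2(\tau). \tag{2.3}$$
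In particular, $s^2S(\tau)\sim\chi^2_N$ under $\Pi$. The three updates are
$$s^2W(\beta,\tau)\sim\chi^2_{N+p},\qquad\tau\sim f(\cdot\mid s\beta),\qquad s\beta\sim\mathcal N\big(sD_\tau X^T(I+XD_\tau X^T)^{-1}y,\ (X^TX+D_\tau^{-1})^{-1}\big).$$
Consequently, if $s\in[(1-\eta)s_0,s_0]$ with $0<\eta<1$, then
$$\begin{gathered}\pi(s\mid\beta,\tau)\ge(1-\eta)^{N+p}\pi(s_0\mid\beta,\tau),\qquad \pi(\beta\mid s,\tau)\ge(1-\eta)^p\pi(\beta\mid s_0,\tau),\\ f(\tau\mid s\beta)\ge e^{-\eta\|s_0\beta\|_1}f(\tau\mid s_0\beta).\end{gathered}\tag{2.4}$$

Uniformity in the design comes from the familiar device of a maximal volume basis (see [6]). Choose $B\subset\{1,\dots,p\}$ to maximize $\det(X_B^TX_B)$, the empty determinant being $1$. Call the maximum $\Delta$. Then $|B|\le n$, and for every $j$,
$$x_j=X_Bz_j+e_j,\qquad\|z_j\|_\infty\le1,\quad|e_j|\le1. \tag{2.5}$$
Indeed, take $e_j$ orthogonal to the columns of $X_B$. For $j\notin B$, adding $j$ to $B$ multiplies the determinant by $|e_j|^2$. Exchanging $i\in B$ for $j$ multiplies it by at least $z_{ji}^2$.

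**Lemma 1.** *Let $p\ge\max(N,2)$. Then $\Delta^{-1/2}\lesssim Z\lesssim\Delta^{-1/2}$, and $\Pi(\tau\in A)\lesssim\Pi_0(A)^{1/3}$ for every measurable $A$. If $U\cap B=\emptyset$, the posterior density of $\tau_U$ with respect to $\Pi_0$ is $\lesssim(1+|\tau_U|^2)^{N/2}$.*

*Proof.* By (2.3), the posterior density of $\tau$ with respect to $\Pi_0$ is $w/Z$, where
$$w(\tau)=2^{N/2-1}\Gamma(N/2)\,S(\tau)^{-N/2}\det(I+XD_\tau X^T)^{-1/2}.$$
The Cauchy–Binet formula gives $\det(I+XD_\tau X^T)=\sum_{|B'|\le n}\det(X_{B'}^TX_{B'})\prod_{j\in B'}\tau_j^2$. Together with (2.2), this shows that
$$S(\tau)\le p^2,\qquad\det(I+XD_\tau X^T)\lesssim\Delta\qquad\text{for }\tau\in[1/p,\sqrt p]^p. \tag{2.6}$$
This box has $\Pi_0$-probability at least $c$, so $Z\gtrsim\Delta^{-1/2}$.

Next, $S(\tau)\ge(1+|\tau|^2)^{-1}$. Keeping only the term $B'=B$ therefore gives
$$\Delta^{1/2}w(\tau)\lesssim(1+|\tau|^2)^{N/2}\prod_{j\in B}\tau_j^{-1}. \tag{2.7}$$
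The right side has $L^{3/2}(\Pi_0)$ norm $\lesssim1$. To see this, note that $\tau_j^{-3/2}$ is integrable, that tilting by it makes $\tau_j$ stochastically smaller, and that $|\tau|^2\sim\chi^2_{2p}$ under $\Pi_0$. This bounds $Z$ from above, and Hölder's inequality gives the second assertion. For the third, integrate (2.7) over the coordinates outside $U$, using $1+|\tau|^2\le(1+|\tau_U|^2)(1+|\tau_{U^c}|^2)$. $\square$

We use two properties of $R$, a quantity of the kind studied in the theory of common information [17]. First, $R$ does not decrease when a Markov kernel is applied to either factor. Second, for densities $F$ and $F'$,
$$R(F\otimes F')=R(F)R(F'). \tag{2.8}$$
The inequality $\ge$ is clear. Conversely, suppose that $a(u,u')b(v,v')\le F(u,v)F'(u',v')$. Fixing $(u,v)$ gives $\int a\,du'\int b\,dv'\le F(u,v)R(F')$ almost everywhere. Hence $\iint a\iint b\le R(F)R(F')$.

Finally, we verify most of (1.2). Since $f(\theta,\tau)\ge(2\pi)^{-1/2}e^{-\theta^2/(2u^2)}e^{-\tau^2/2}1\{\tau\ge u\}$, we have $\rho\ge u\int_u^\infty e^{-\tau^2/2}d\tau$. This exceeds $0.42$ at $u=3/4$. The upper bound on $\rho$ is proved in Section 3.1.

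The operator $Q$ is self-adjoint and positive on $L^2(f_2)$, and
$$\operatorname{tr}Q=\iint\frac{f^2}{f_1f_2}=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-z^2/2-(\tau-z)^2/2}\,dz\,d\tau=\frac32. \tag{2.9}$$
So its nontrivial eigenvalues sum to $1/2$. Also $r\ge\operatorname{Var}(E[\,|\theta|\mid\tau])/\operatorname{Var}|\theta|=4/\pi-1$.

## 3. Proof of the one-step bounds

Suppose that (1.1) holds with $m=1$ and $E_\Pi h>0$, and run one iteration from $\Pi$. The old $\beta$ and the new $(s,\tau)$ have joint law $\Pi$. By (1.1), this law dominates $(E_\Pi h)\,\mu(d\beta)\nu(ds,d\tau)$ for some probability measure $\mu$. Fixing $s$ and changing variables from $\beta$ to $\theta$ gives
$$(E_\Pi h)\,\nu(s)\le R(F_s)\le\pi(s)\quad\text{for almost every }s, \tag{3.1}$$
where $\nu(s)$ is the marginal density of $s$ under $\nu$.

### 3.1. Arbitrary $n$ and $p$

*Proof of Proposition 3.* Fix $s$, and suppose that $\epsilon\mu(\theta)\nu(\tau)\le\pi(\theta\mid s)f(\tau\mid\theta)$ for probability densities $\mu,\nu$ and some $\epsilon>0$. By (3.1), it suffices to prove the stated bound for $\epsilon$.

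Since $\mu\le\pi(\cdot\mid s)/\epsilon$, it has finite second moments. Put $q_j=(E_\mu\theta_j^2)^{1/2}$. Taking logarithms and integrating against $\mu$ gives $\epsilon\nu(\tau)\le e^{-\mathcal F(\mu)}f(\tau\mid q)$, where
$$\mathcal F(\mu)=\mathrm{KL}\big(\mu\,\|\,\pi(\cdot\mid s)\big)+\sum_j(q_j-E_\mu|\theta_j|). \tag{3.2}$$
Therefore $\epsilon\le e^{-\mathcal F(\mu)}$.

The functional $\mathcal F$ is the usual variational objective for a Laplace prior (compare [5]). Up to an additive constant it equals
$$\int\mu\log\mu+\tfrac12E_\mu|sy-X\theta|^2+\sum_jq_j.$$
It does not increase when $\mu$ is replaced by the normal law with the same mean and covariance. Among normal laws, it tends to infinity when the mean or the covariance $\Sigma$ is unbounded, or when $\Sigma$ degenerates. Thus it has a normal minimizer. Differentiating in $\Sigma$ at that minimizer gives $\Sigma^{-1}=X^TX+\operatorname{diag}(1/q_j)$. Hence
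$$\sum_j\Sigma_{jj}/q_j=p-\operatorname{tr}(\Sigma^{1/2}X^TX\Sigma^{1/2})\ge p-\operatorname{rank}X.$$
By (3.2), it remains to show that $q_j-E|\theta_j|\ge c_*\Sigma_{jj}/q_j$ for normal $\theta_j$.

By scaling, take $q_j=1$. Let $\zeta$ be standard normal with density $\phi$, and put $\psi(x)=E|\sqrt x+\sqrt{1-x}\,\zeta|$. We need $\psi(x)\le1-c_*(1-x)$ on $[0,1]$. Equality holds at both endpoints. With $u=\sqrt{x/(1-x)}$,
$$\psi'(x)=\sqrt{1+u^2}\cdot\frac1u\int_0^uz^2\phi(z)\,dz.$$
This increases for $u\le\sqrt2$, because $z^2\phi(z)$ does. For $u\ge\sqrt2$ it exceeds $\int_0^{\sqrt2}z^2\phi(z)\,dz>0.21>c_*$. So $\psi'-c_*$ changes sign once, from negative to positive, and the inequality follows. $\square$

When $p=1$ and $X=0$, the minimizer above is $\mathcal N(0,1)$. This gives $\rho\le\sqrt{\pi/(2e)}<0.77$ and completes (1.2).

### 3.2. The exact exponential rate

*Proof of Proposition 2.* For the upper bound, integrate $F_s$ over $(\theta_B,\tau_B)$. We have $f_1\le1$ and $\int L_s\,d\theta_B\le(2\pi)^{n/2}\Delta^{-1/2}$. Lemma 1 and (2.8) give
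$$R(F_s)\lesssim s^{N-1}\rho^{p-|B|}\lesssim s^{N-1}\rho^p.$$
Also $s^2\le s^2S(\tau)(1+|\tau|^2)$. By Lemma 1 and chi-square tail bounds, $\Pi(s>Cp^2)\le e^{-p}\le\rho^p$ for a suitable $C$. Integrating (3.1) separately over $s\le Cp^2$ and $s>Cp^2$ yields $\kappa_1\lesssim\rho^p$.

For the lower bound, choose nonnegative scalar functions with $a(\theta)b(\tau)\le f(\theta,\tau)$, $\int b=1$ and $\int a\ge\rho(1-\frac1{2p})$. We may enlarge $a$ to $\operatorname{ess\,inf}_{\tau:\,b(\tau)>0}f(\theta,\tau)/b(\tau)$. Then $a$ is even and log-concave, and $a\le f_1$.

Put $\eta=1/(N+p)$, $\tilde a(\theta)=a(\theta)e^{-\eta|\theta|}$ and $\mu=\tilde a/\int\tilde a$. Since $\int a>0.3$, Jensen's inequality gives $\int\tilde a\ge e^{-4\eta}\int a$. Hence $(\int\tilde a)^p\ge c\rho^p$. The density $\mu$ is even, log-concave and at most $Ce^{-|\theta|}$. So its variance is at most $C$, and $\mu\ge c_1$ on $[-2c_1,2c_1]$ for a universal $c_1\in(0,1)$.

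Let $s_0=c_1/p$. By (2.4), condition (1.1) holds with $m=1$ and
$$h(\beta,\tau,s)=\eta s_0(1-\eta)^{N+p}\,\pi(s_0\mid\beta,\tau)\prod_j\frac{\tilde a(s_0\beta_j)}{f_1(s_0\beta_j)}.$$
Under the corresponding $\nu$, the variable $s$ is uniform on $[(1-\eta)s_0,s_0]$, the $\tau_j$ are independent with density $b$, and $\beta$ follows its full conditional. Integration gives
$$E_\Pi h=\eta(1-\eta)^{N+p}s_0^N\,Z^{-1}\Big(\int\tilde a\Big)^pG(s_0),\qquad G(s)=\int L_s\,d\mu^{\otimes p}.$$
By Lemma 1, it suffices to prove that $G(s_0)\gtrsim\Delta^{-1/2}$.

Let $Y$ have independent, even, log-concave coordinates with variances at most $C$. The sum of $XY$ and an independent standard normal vector has an even log-concave density. This density is largest at zero. By the Gaussian bound on entropy, its value there is at least $(2\pi e)^{-n/2}\det(I+CXX^T)^{-1/2}$. Using symmetry and (2.6), we obtain
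$$Ee^{-|v-XY|^2/2}\ge e^{-|v|^2/2}Ee^{-|XY|^2/2}\gtrsim\Delta^{-1/2}\qquad(|v|\le1).$$
Taking $Y\sim\mu^{\otimes p}$ gives $G(0)\gtrsim\Delta^{-1/2}$. Next, restrict the integral defining $G(c_1)$ to $c_1\beta_*+[-c_1,c_1]^p$, and take $Y$ uniform on $[-c_1,c_1]^p$. By (2.2), $G(c_1)\gtrsim(2c_1^2)^p\Delta^{-1/2}$. Finally, $G$ is log-concave by Prékopa's theorem, so
$$G(s_0)\ge G(0)^{1-1/p}G(c_1)^{1/p}\gtrsim\Delta^{-1/2}.\qquad\square$$

## 4. Proof of the multi-step threshold

Throughout this section the assumptions of Proposition 1 hold and $p$ is large. In particular, $p^{CNm}=\exp(p^{o(1)})$.

### 4.1. Upper bound on the regeneration rate

Let $t<1$. We will show that the path of a large set of coordinates is dominated by a sum of relatively few product laws. Under each of these laws, every coordinate retains a positive covariance of nearly $r^m$ with its initial value.

Let $Q_{a,b}$ be the scalar kernel that draws $\theta\sim\mathcal N(b\tau^2,\tau^2)$ and then $\tau'\sim f(\cdot\mid a\theta)$. Thus $Q_{1,0}=Q$. The next two lemmas are proved in the appendix.

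**Lemma 2.** *Let $0<r_1<r$. There exist an integer $\ell\ge1$, a number $\varepsilon\in(0,1)$ and a nonconstant nondecreasing function $g:(0,\infty)\to[0,1]$ with the following property. Suppose that $\ell$ divides $m$, that $\tau_0\sim f_2$, and that $\tau_{i+1}\sim Q_{a_i,b_i}(\tau_i,\cdot)$ for constants satisfying $|a_i-1|,|b_i|\le\varepsilon$. Then*
$$\operatorname{Cov}(g(\tau_0),g(\tau_m))\ge r_1^m\operatorname{Var}g(\tau_0).$$

**Lemma 3.** *Let $F$ be a probability mass function on $\{0,1\}^k\times\{0,1\}^k$. Suppose that $F\le\eta+H\sum_{\omega=1}^MF_\omega$ pointwise, where each $F_\omega$ is the law of $k$ independent pairs of bits, each pair having covariance at least $\delta>0$. Then*
$$R(F)^{1/2}\le2^k\eta^{1/2}+MH^{1/2}(1-\delta)^{k/2}.$$

Fix $r_1<r$ and $\gamma>0$ with $1-\gamma-t\log r_1/\log r>0$, and take $\ell,\varepsilon,g$ from Lemma 2. Since $\kappa_m$ is nondecreasing, we may round $m$ up to a multiple of $\ell$.

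*Step 1: coordinates with small leverage.* Let $L=\lfloor p/(4n)\rfloor$. Remove $B$ from $\{1,\dots,p\}$. Then successively remove sets $B_1,\dots,B_L$, each a maximal volume basis for the vectors $\sqrt L\,x_j$ that remain. At least $p/2$ indices are left. Let $U$ consist of $k=\lfloor p^{1-\gamma}\rfloor$ of them. By (2.5) and the Cauchy–Schwarz inequality,
$$x_jx_j^T\preceq(n+1)\big(L^{-1}I+X_{B_l}X_{B_l}^T\big)\qquad(j\in U,\ l\le L).$$
Call $B_l$ *good* if $\tau_j^2\ge1/(2n)$ for all $j\in B_l$. Put $A_\tau=I+\sum_{j\notin U}\tau_j^2x_jx_j^T$. If at least half of the sets are good, summing over them gives
$$x_j^TA_\tau^{-1}x_j\le\Lambda:=4n(n+1)/L=p^{-1+o(1)}\qquad(j\in U). \tag{4.1}$$

*Step 2: a typical event.* Let $(\beta_i,\tau_i,s_i)$ be the stationary chain, and put $\theta_i=s_i\beta_i$ and $a_i=s_{i+1}/s_i$. Let $\mathcal G$ be the event that the following hold for all $0\le i<m$:

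(i) at least half of the $B_l$ are good for $\tau_i$, $\ |\tau_i|^2\le p^2$, and $s_i^2S(\tau_i)\le\varepsilon^2/\Lambda$;

(ii) $\|\theta_i\|_1\le p^2$ and $|a_i-1|\le\varepsilon/2$.

We claim that
$$\eta:=P(\mathcal G^c)\le\exp(-p^{1-o(1)}). \tag{4.2}$$
Under $\Pi_0$ the sets are good independently, each with probability at least $e^{-1/4}>3/4$. By Hoeffding's inequality and Lemma 1, the first requirement in (i) fails with probability $\lesssim e^{-L/24}$. The second is covered by Lemma 1, and the third by $s_i^2S(\tau_i)\sim\chi^2_N$.

For (ii), both $s_i^2W(\beta_i,\tau_i)$ and $s_{i+1}^2W(\beta_i,\tau_i)$ are $\chi^2_{N+p}$, and $a_i^2$ is their ratio. Moreover, $\|\theta_i\|_1^2\le|\tau_i|^2s_i^2W(\beta_i,\tau_i)$. Chi-square concentration and a union bound give (4.2).

*Step 3: domination.* Condition on the history up to the draw of $\tau_i$, and suppose that (i) holds at time $i$. Write $(s,\tau)$ for $(s_i,\tau_i)$. Then $\theta_{i,U}$ is normal with precision matrix $D_{\tau_U}^{-1}+X_U^TA_\tau^{-1}X_U$. Its means are $b_{ij}\tau_j^2$, where
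$$b_{ij}=s\,x_j^T(I+XD_\tau X^T)^{-1}y,\qquad b_{ij}^2\le\Lambda s^2S(\tau)\le\varepsilon^2.$$
By (4.1), the matrix $D_{\tau_U}^{1/2}X_U^TA_\tau^{-1}X_UD_{\tau_U}^{1/2}$ has trace at most $p^2$. Its rank is at most $n$. Hence the conditional density of $\theta_{i,U}$ is at most
$$(1+p^2)^{n/2}\prod_{j\in U}\mathcal N(\theta_j;\,b_{ij}\tau_j^2,\tau_j^2). \tag{4.3}$$

The vector $b_i=(b_{ij})_{j\in U}$ lies in the intersection of $[-\varepsilon,\varepsilon]^U$ with the range of $X_U^T$. This set has a $p^{-2}$-net in the supremum norm with at most $(1+2p^2)^n$ points. Round $b_i$ to a net point $\bar b_i$. On $\{\|\theta_U\|_1\le p^2\}$, expression (4.3) is at most $e^2$ times the same expression with $\bar b_i$ in place of $b_i$.

Next, round $a_i$ down to a multiple $\bar a_i$ of $p^{-2}$. By (2.1) and (ii), the conditional density $f(\cdot\mid a_i\theta_{i,U})$ of $\tau_{i+1,U}$ is at most $e\,f(\cdot\mid\bar a_i\theta_{i,U})$.

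On $\mathcal G$, the sequence $\omega=(\bar a_i,\bar b_i)_{i<m}$ takes at most $M=p^{CNm}$ values. Once a value is fixed, the two rounded density bounds involve only coordinates in $U$. Apply them successively, from the last draw to the first, and use Lemma 1 for $\tau_{0,U}$. It follows that the law of $(\tau_{0,U},\tau_{m,U})$, restricted to $\mathcal G$ and to this value of $\omega$, is at most $H=p^{CNm}$ times a product law. Under that law, coordinate $j$ starts from $f_2$ and moves by the kernels $Q_{\bar a_i,\bar b_{ij}}$.

*Step 4: reduction to bits.* Given the chain, draw independent bits with success probabilities $g(\tau_{0j})$ and $g(\tau_{mj})$, for $j\in U$. Let $F$ be their joint law.

Under (1.1), the joint law of the states at times $0$ and $m$ dominates $(h\Pi)\otimes\nu$. Therefore $\kappa_m\le R(F)$. By Step 3 and Lemma 2, Lemma 3 applies with $\delta=r_1^m\operatorname{Var}_{f_2}g$. Since $k\le p^{1-\gamma}$, (4.2) gives
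$$\kappa_m^{1/2}\le\exp(-p^{1-o(1)})+\exp\big(p^{o(1)}-p^{1-\gamma-t\log r_1/\log r+o(1)}\big).$$
Letting $\gamma\downarrow0$ and $r_1\uparrow r$ shows that $\log(e/\kappa_m)\ge p^{1-t-o(1)}$. For $t\ge1$, the required bound follows from $\kappa_m\le1$.

### 4.2. A matching minorization condition

If $t=0$, Proposition 2 gives $\kappa_m\ge\kappa_1\ge e^{-Cp}$, which suffices. Assume that $t>0$, and put
$$l=\lfloor(m-1)/2\rfloor,\qquad\Psi=8pr^{2l}+\log p=o(p),\qquad T=3\log p,\qquad J=B^c.$$
For vectors indexed by $J$, let $\chi(\theta,\tau)$ be the indicator of the conditions
$$\|\theta\|_\infty\le T,\qquad\Big|\sum_{j\in J}\theta_j^2/\tau_j^2-|J|\Big|\le8\sqrt{p\Psi}.$$
Define a sub-Markov density, reversible with respect to $\Pi_0$, by
$$\tilde Q(\tau,\tau')=\int\mathcal N(\theta;0,D_\tau)\,f(\tau'\mid\theta)\,\chi(\theta,\tau)\chi(\theta,\tau')\,d\theta .$$
We first minorize $\tilde Q^{2l}$, and then compare the Gibbs sampler with $\tilde Q$.

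*Step 1: a small set for $\tilde Q^{2l}$.* We claim that there is a set $A\subset[1/p,\sqrt p]^J$ with $\Pi_0(A)\ge e^{-\Psi}$ and
$$\tilde Q^{2l}(\tau,\tau')\ge\tfrac14e^{-2\Psi}f_2(\tau')\qquad(\tau,\tau'\in A). \tag{4.4}$$
We use the midpoint argument known from bounds on separation distance [1]. All integrals and expectations in this step are with respect to $\Pi_0$.

Kill the scalar chain $Q$ whenever $|\theta|>T$. Let $g_x$ be its $l$-step density from $x$, relative to $\Pi_0$, and put $d(x)=1-\int\sqrt{g_x}$. Without killing, the inequality $1-\sqrt z\le\frac12(1-z)+\frac12(1-z)^2$ and (2.9) would give $Ed\le\frac12(\operatorname{tr}Q^{2l}-1)\le r^{2l}$. Killing adds at most the square root of the mean lost mass, which is at most $(le^{-T})^{1/2}\le1/p$. Thus $Ed\le r^{2l}+1/p$.

Since $\int(1-\sqrt{g_x})^2\le2d(x)$, expanding the product around $1$ gives
$$\int\sqrt{g_xg_{x'}}\ge1-2d(x)-2d(x'). \tag{4.5}$$
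Define $u(\tau)=\prod_{j\in J}(1-4d(\tau_j))_+\,1\{1/p\le\tau_j\le\sqrt p\}$. Then $u\le 1$ and
$$Eu\ge(1-4r^{2l}-5/p)^p\ge3e^{-\Psi}.$$

Let $\tilde g_\tau$ be the density of $\tilde Q^l(\tau,\cdot)$ relative to $\Pi_0$. It is at most $\bigotimes_jg_{\tau_j}$. Let $w(\tau)$ be the integral of the difference. The inequality $P(|\chi_k^2-k|\ge2\sqrt{kx}+2x)\le2e^{-x}$ of [9], with $x=4\Psi$, gives $Ew\le4le^{-4\Psi}$. Hence
$$A=\{u\ge e^{-\Psi},\ w\le e^{-2\Psi}/16\}$$
has probability at least $2e^{-\Psi}-64le^{-2\Psi}\ge e^{-\Psi}$.

For $\tau,\tau'\in A$, inequality (4.5) and the Cauchy–Schwarz inequality give
$$\int\sqrt{\tilde g_\tau\tilde g_{\tau'}}\ge\sqrt{u(\tau)u(\tau')}-\sqrt{w(\tau)}-\sqrt{w(\tau')}\ge\tfrac12e^{-\Psi}.$$
By reversibility, $\tilde Q^{2l}(\tau,\tau')/f_2(\tau')=\int\tilde g_\tau\tilde g_{\tau'}$. This is at least the square of the preceding integral, which proves (4.4).

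*Step 2: comparison with the sampler.* The likelihood can confine $\theta$ to an arbitrarily thin set. We reach that set through the signs of $\theta_J$ and a small correction to $\theta_B$. The following estimate, of the type studied by Beck [2], is proved in the appendix.

**Lemma 4.** *Let $p\ge2$, let $v_1,\dots,v_p\in\mathbb R^d$ have norms at most one, and let the $\varepsilon_j$ be independent uniform signs. For a universal constant $C$,*
$$P\Big(\Big|\sum_j\varepsilon_jv_j\Big|\le Cd\log p\Big)\ge\tfrac14(3p)^{-d/2}.$$

Let $s_0=1/p$ and $\mathcal I=[(1-p^{-2})s_0,s_0]$. The pairs $(s_i,\tau_i)$, $i\ge1$, form a Markov chain. Denote its transition density by $\bar K$. Suppose that $s,s'\in\mathcal I$ and $\tau_B,\tau'_B\in[1,2]^B$. Then $\det(I+XD_\tau X^T)\ge\Delta$, so
$$\pi(\theta\mid s_0,\tau)\ge\Delta^{1/2}L_{s_0}(\theta)\,\mathcal N(\theta;0,D_\tau).$$
With $\beta=\theta/s_0$, it follows from (2.4) that
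$$\bar K(s',\tau'\mid s,\tau)\ge c\Delta^{1/2}\int L_{s_0}(\theta)\,\mathcal N(\theta;0,D_\tau)\,\pi(s_0\mid\beta,\tau)\,e^{-\|\theta\|_1/p^2}f(\tau'\mid\theta)\,d\theta. \tag{4.6}$$

By (2.2) and (2.5), $s_0y=X_Bz_0+e_0$ with $|z_0|\le\sqrt n$ and $|e_0|\le2$. Therefore
$$X\theta-s_0y=X_B\Big(\theta_B+\sum_{j\in J}\theta_jz_j-z_0\Big)+\sum_{j\in J}\theta_je_j-e_0.$$
Restrict (4.6) to $\chi(\theta_J,\tau_J)\chi(\theta_J,\tau_J')=1$. The integrand defining $\tilde Q$ is invariant under sign changes of the coordinates of $\theta_J$. Apply Lemma 4 to the vectors $|\theta_j|(z_j,e_j)/(T\sqrt{n+1})$, which have dimension at most $2n$. It shows that a fraction $\gtrsim1$ of the integral defining $\tilde Q(\tau_J,\tau'_J)$ comes from
$$\Big|\sum_{j\in J}\theta_j(z_j,e_j)\Big|\le H_0:=Cn^{3/2}\log^2p .$$
For each such $\theta_J$, restrict $\theta_B$ to the ellipsoid
$$z_0-\sum_{j\in J}\theta_jz_j+\{v:|v|^2+|X_Bv|^2\le1\}.$$
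By (2.6), its volume is $\gtrsim\Delta^{-1/2}$. If $B$ is empty, this integration is absent and $\Delta=1$.

On the resulting region, $|\theta_B|+|X\theta-s_0y|\le CH_0$. So $L_{s_0}(\theta)$ and the factors indexed by $B$ in (4.6) have product at least $e^{-CH_0^2}$. Also $e^{-\|\theta\|_1/p^2}\ge c$. Moreover,
$$s_0^2W(\beta,\tau)=N+p+O\big(\sqrt{p\Psi}+H_0^2+N\big)=N+p+O\big(\sqrt{p\Psi}\big).$$
Stirling's formula for the $\chi^2_{N+p}$ density then gives $s_0\pi(s_0\mid\beta,\tau)\ge e^{-C\Psi}$. Since $H_0=p^{o(1)}$, we conclude that
$$\bar K(s',\tau'\mid s,\tau)\ge e^{-C\Psi-p^{o(1)}}\,|\mathcal I|^{-1}\,\tilde Q(\tau_J,\tau_J'). \tag{4.7}$$

*Step 3: conclusion.* Let $\mathcal A=\{s\in\mathcal I,\ \tau_B\in[1,2]^B,\ \tau_J\in A\}$. Iterate (4.7) and apply (4.4). This gives $\bar K^{2l}(\cdot\mid s,\tau)\ge\epsilon\,\bar\nu(\cdot)$ for $(s,\tau)\in\mathcal A$, where $\bar\nu$ is a probability measure and $\log(1/\epsilon)\le p^{o(1)}\Psi$.

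Thus (1.1) holds for $2l+1\le m$ steps, with $h(x)=\epsilon P_x\{(s_1,\tau_1)\in\mathcal A\}$ and $E_\Pi h=\epsilon\,\Pi(\mathcal A)$. By (2.3), (2.6) and Lemma 1, $\Pi(\mathcal A)\gtrsim\Pi_0(A)\ge e^{-\Psi}$. Hence
$$\log(e/\kappa_m)\le p^{o(1)}\Psi=p^{\max(1-t,0)+o(1)}.$$
Together with Section 4.1, this proves Proposition 1. $\square$

## 5. Discussion

When $N\le p$, substituting the admissible values of $d$ into equation (3.16) of [8] gives a minorization constant of at most $p^{-2p}$. For $N\log p=o(p)$, Proposition 2 raises the regeneration rate to $(\rho+o(1))^p$ and shows that it can be raised no further. For $N=p^{o(1)}$, reaching a rate of $\exp(-p^{o(1)})$ takes $(1+o(1))\log p/\log(1/r)$ steps. In these regimes the data affect neither constant.

These statements concern regeneration and the bounds derived from it. They do not say that the sampler mixes exponentially slowly. Nor does Section 4.2 prove logarithmic mixing, because its small set has small posterior probability. We have not found closed forms for $\rho$ and $r$. We have also not decided whether the rate just above the threshold is polynomial in $1/p$ when $N$ is fixed.

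## 6. Appendix

*Proof of Lemma 2.* Under $Q_{a,b}$, the density of $|\theta|$ is proportional to $\cosh(b\theta)e^{-\theta^2/(2\tau^2)}$. It has a monotone likelihood ratio in $\tau$. Likewise, $f(\tau'\mid a\theta)$ has a strictly monotone likelihood ratio in $|\theta|$. Thus $Q_{a,b}$ preserves nondecreasing functions.

For $u\in L^2(f_2)$, put $\hat u(\theta)=\int u(\tau)f(\tau\mid\theta)\,d\tau$. Then
$$(Qu)'(\tau)=\tau^{-3}\operatorname{Cov}(\hat u(\theta),\theta^2),\qquad\theta\sim\mathcal N(0,\tau^2).$$
This derivative is continuous. On each compact subset of $(0,\infty)$ it is bounded by a constant times $\|u\|_{L^2(f_2)}$, by the Cauchy–Schwarz inequality in $L^2(f_1)$. It is strictly positive if $u$ is nondecreasing and nonconstant.

The smooth nondecreasing functions with values in $[0,1]$ and compactly supported derivative span a dense subspace of $L^2(f_2)$. Choose one, $g$, whose projection $\varphi$ on the $r$-eigenspace is nonzero. Then $r^{-\ell}(Q^\ell g-Eg)\to\varphi$ in $L^2$. Hence $\varphi$ is nondecreasing and nonconstant, and
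$$r^{-\ell}(Q^{\ell+1}g)'\to(Q\varphi)'>0$$
uniformly on compact sets. For some $\ell$, therefore, $(Q^\ell g)'>r_1^\ell g'$ on the support of $g'$.

By dominated convergence, $(Q_{a_0,b_0}\cdots Q_{a_{\ell-1},b_{\ell-1}}g)'(\tau)$ is jointly continuous in $\tau$ and the parameters. So the strict inequality persists when $|a_i-1|,|b_i|\le\varepsilon$ and $\varepsilon$ is small. Off the support of $g'$, the weak inequality holds by monotonicity. Thus
$$Q_{a_0,b_0}\cdots Q_{a_{\ell-1},b_{\ell-1}}g-r_1^\ell g$$
is nondecreasing. By induction over blocks of length $\ell$, so is $Q_{a_0,b_0}\cdots Q_{a_{m-1},b_{m-1}}g-r_1^mg$. Its covariance with $g$ is therefore nonnegative, which is the assertion. $\square$

*Proof of Lemma 3.* Suppose that $\epsilon\mu\otimes\nu\le F$. Generate $x\sim\mu$ and $x'\sim\nu$ one coordinate at a time, as in the Knothe–Rosenblatt coupling. At stage $j$, couple the conditional laws $\mu_j=\mu(\cdot\mid x_{<j})$ and $\nu_j=\nu(\cdot\mid x'_{<j})$ antithetically. Then at least one of the outcomes $(0,0)$ and $(1,1)$ has conditional probability zero. We have
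$$\sqrt\epsilon\le E\sqrt{\frac{F(x,x')}{\mu(x)\nu(x')}}\le\sqrt\eta\;E\frac1{\sqrt{\mu(x)\nu(x')}}+\sqrt H\sum_\omega E\sqrt{\frac{F_\omega(x,x')}{\mu(x)\nu(x')}}.$$
The first expectation on the right is at most $2^k$, by the Cauchy–Schwarz inequality.

Fix $\omega$, and let $(t_{ab})$ be the table of probabilities for its $j$th pair. Its covariance is $t_{00}t_{11}-t_{01}t_{10}\ge\delta$. Condition on the first $j-1$ stages, and suppose that $(1,1)$ is the excluded outcome. The other case is symmetric.

Replacing $t_{11}$ by $t_{01}t_{10}/t_{00}$ does not change the conditional expectation of $\{t_{x_jx'_j}/(\mu_j(x_j)\nu_j(x'_j))\}^{1/2}$. The new table has the form $u_av_b$ and total mass at most $1-\delta$. By the Cauchy–Schwarz inequality, the conditional expectation is at most
$$\{(u_0+u_1)(v_0+v_1)\}^{1/2}\le(1-\delta)^{1/2}.$$
Iterating over $j$ bounds each term of the sum by $(1-\delta)^{k/2}$. $\square$

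*Proof of Lemma 4.* Put $Y=\sum_j\varepsilon_jv_j$ and $M=Cd\log p\ge1$, and let $\zeta\sim\mathcal N_d(0,I)$. Since $\cos z\ge e^{-z^2}$ for $|z|\le1$,
$$Ee^{-|Y|^2/(2M)}=E\prod_j\cos\Big(\frac{\zeta^Tv_j}{\sqrt M}\Big)\ge Ee^{-p|\zeta|^2}-2P(|\zeta|^2>M)\ge(3p)^{-d/2}-2^{1+d/2}e^{-M/4}.$$
The left side is at most $P(|Y|\le M)+e^{-M/2}$. Taking $C$ large enough gives the result. $\square$

## References

[1] ALDOUS, D. and DIACONIS, P. (1987). Strong uniform times and finite random walks, *Advances in Applied Mathematics* **8**, 69–97.

[2] BECK, J. (1983). On a geometric problem of Erdős, Sárközy, and Szemerédi concerning vector sums, *European Journal of Combinatorics* **4**, 1–10.

[3] CHEN, Y.-L. and BOTEV, Z.I. (2018). Regenerative simulation for the Bayesian lasso, arXiv:1806.01981.

[4] CUI, J. and QIN, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods, arXiv:2512.20041.

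[5] GIROLAMI, M. (2001). A variational method for learning sparse and overcomplete representations, *Neural Computation* **13**, 2517–2532.

[6] GOREINOV, S.A. and TYRTYSHNIKOV, E.E. (2001). The maximal-volume concept in approximation by low-rank matrices, *Contemporary Mathematics* **280**, 47–51.

[7] JONES, G.L., HARAN, M., CAFFO, B.S., and NEATH, R. (2006). Fixed-width output analysis for Markov chain Monte Carlo, *JASA* **101**, 1537–1547.

[8] KHARE, K. and HOBERT, J.P. (2013). Geometric ergodicity of the Bayesian lasso, *Electronic Journal of Statistics* **7**, 2150–2163.

[9] LAURENT, B. and MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection, *Annals of Statistics* **28**, 1302–1338.

[10] LEE, H. and ZHANG, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression, arXiv:2412.07999.

[11] MYKLAND, P., TIERNEY, L., and YU, B. (1995). Regeneration in Markov chain samplers, *JASA* **90**, 233–241.

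[12] PARK, T. and CASELLA, G. (2008). The Bayesian lasso, *JASA* **103**, 681–686.

[13] QIN, Q. and HOBERT, J.P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis, *Annals of Applied Probability* **31**, 1633–1659.

[14] RAJARATNAM, B. and SPARKS, D. (2015). MCMC-based inference in the era of big data: A fundamental analysis of the convergence complexity of high-dimensional chains, arXiv:1508.00947.

[15] RAJARATNAM, B., SPARKS, D., KHARE, K., and ZHANG, L. (2017). Scalable Bayesian shrinkage and uncertainty quantification for high-dimensional regression, arXiv:1703.09163.

[16] ROSENTHAL, J.S. (1995). Minorization conditions and convergence rates for Markov chain Monte Carlo, *JASA* **90**, 558–566.

[17] YU, L. and TAN, V.Y.F. (2020). On exact and ∞-Rényi common informations, *IEEE Transactions on Information Theory* **66**, 3366–3406.
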